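# With Memory, Imitating Past Successes can be Nearly Optimal for Every Task

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcome-conditioned behavioral cloning (OCBC) relabels experience with the tasks it happened to solve and then imitates it. Eysenbach et al. (2022) showed that iterating this procedure can make a policy worse, because it averages the policies of different tasks. We determine the exact cost of this averaging in arbitrary stochastic, partially observed environments, assuming exact supervised learning. If the policy remembers its history, a task commanded with probability $p$ earns at least a fraction $p$ of its optimal return in the long run. Markov policies have no such guarantee. If labels are given to groups of $m$ episodes, the fraction becomes $p^{1/m}$, which is tight for every $m$. Imitation therefore solves $n$ tasks to relative accuracy $\varepsilon$ with groups of size $O(\varepsilon^{-1}\log n)$, without value functions, importance weights, or any record of the commands. With exponential labels, we also identify the objective that the method globally maximizes, and show that it shares data between tasks at the best possible rate, up to a constant.

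## 1 Introduction

A popular way to turn reinforcement learning (RL) into supervised learning is to treat each trajectory as a demonstration of whatever it achieved. Goal-conditioned supervised learning [2], upside-down RL [3] and Decision Transformers [4] all work this way. Following Eysenbach et al. [1], we call these methods *outcome-conditioned behavioral cloning* (OCBC). They need only maximum likelihood training, and an attempt at one task supplies data for the others.

OCBC can fail in stochastic environments [1, 5, 6]. Eysenbach et al. explain this by splitting each iteration into an *averaging* step, which pools the behavior of all tasks, and an *improvement* step. Their repair normalizes the learned policy. Its guarantee also requires a filter, which discards a trajectory unless the commanded and relabeled policies give it almost the same probability. Other guarantees assume nearly deterministic dynamics [2, 7, 8], consider a single task [9, 10, 11], or replace outcomes by learned variables that exclude environment noise [5, 12]. Does iterated OCBC guarantee anything in a general environment? Can it maximize rewards while the tasks continue to share their data?

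This paper answers both questions. The key observation is that the cost of averaging depends on what the policy remembers. A Markov policy pools the tasks again at every state, and the damage can be total. A policy with memory pays for averaging once per labeled trajectory, and the price is at most $\log(1/p(e))$, where $p(e)$ is the probability of commanding task $e$. This price does not grow with the length of the trajectory. It can therefore be spread over many episodes by labeling them together.

Our main result is that OCBC with memory, applied to groups of $m$ episodes, attains a fraction $p(e)^{1/m}$ of the optimal return on every task simultaneously. The table lists the worst-case long-run fractions.

| Policy that collects the data | What is labeled | Fraction of optimal return |
|---|---|---|
| Markov | one episode | $0$ (Prop. 3.1) |
| Remembers the episode | one episode | exactly $p(e)$ (Thm. 3.2, Prop. 4.3) |
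| Remembers the episode | $m$ episodes | at most $1/n$ for $n$ equally likely tasks (Prop. 4.4) |
| Remembers the group | $m$ episodes | exactly $p(e)^{1/m}$ (Thm. 4.1, Prop. 4.3) |

We then show that averaging is useful. With exponential labels, grouped OCBC maximizes return minus the information that the policy carries about the task. If $N$ unknown policies suffice to solve the tasks, it is nearly optimal while each task learns from about $1/N$ of *all* the data, on geometric average. This holds even for a continuum of tasks, none of which is ever commanded twice.

## 2 Preliminaries

The observation set $\mathcal S$ and action set $\mathcal A$ are finite, and none of our bounds depends on $|\mathcal S|$. An *episode* $\tau=(s_0,a_0,\dots,a_{T-1},s_T)$ ends at the first terminal observation. Each observation is drawn from a law $P(\cdot\mid h)$ that may depend on the whole history $h$ of the current episode. A *policy* $\pi(a\mid h)$ may also depend on the history. We assume only that $\mathbb E_\pi[T]\le H<\infty$ for every policy.

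Tasks $e$ are commanded from a distribution $p$, which may be continuous. Task $e$ has a reward $r_e(\tau)\in[0,1]$, measurable in $e$. We write

$$J_e(\pi)=\mathbb E_\pi[r_e(\tau)],\qquad J_e^*=\sup_\pi J_e(\pi).$$

This includes the discounted setting of [1]. To see this, end the episode after each action with probability $1-\gamma$, and let $r_e(\tau)$ be the probability that the last nonterminal state is labeled $e$. Then $J_e$ is their objective, $H=1/(1-\gamma)$, and labeling by the end of the episode is their geometric relabeling.

We identify a policy with the law of its trajectories and call such laws *executable*. A law $q$ is executable exactly when its prefix probabilities satisfy $q(hs)=q(h)P(s\mid h)$ for every history $h$ that awaits an observation. This condition is linear, so mixtures of executable laws are executable (a form of Kuhn's theorem [13]; see also [10, Remark 2.1]).

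### 2.1 OCBC with memory

The *clone* of a trajectory law $q$ is the policy $(\mathsf Cq)(a\mid h)=q(a\mid h)$, taken to be uniform where $q(h)=0$. It is the Bayes-optimal next-action predictor for data drawn from $q$. The *Markov clone* instead plays $a$ at $s$ in proportion to the expected number of visits to $(s,a)$ under $q$.

Let $\beta_0$ be the uniformly random policy. OCBC with memory iterates

$$B_k^e(\tau)=\frac{\beta_k(\tau)\,r_e(\tau)}{\mathbb E_{\beta_k}[r_e]},\qquad \pi_{k+1}^e=\mathsf CB_k^e,\qquad \beta_{k+1}=\mathbb E_{e\sim p}\big[\pi_{k+1}^e\big].\tag{1}$$

Here $B_k^e$ is the law of the experience relabeled with $e$. By Bayes' rule, $\pi^e_{k+1}(a\mid h)\propto\beta_k(a\mid h)\,\mathbb E_{\beta_k}[r_e\mid h,a]$, which is the improvement step of [1]. The last equation in (1) is the averaging step. *Markov OCBC*, the algorithm studied in [1], uses the Markov clone in place of $\mathsf C$. As in that paper, every supervised problem is solved exactly.

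## 3 How Suboptimal can OCBC be?

This section shows that the answer depends on memory, even when the environment is Markov.

### 3.1 Markov OCBC has no guarantee

**Proposition 3.1.** *For all $p_1,\delta\in(0,1)$ there is an MDP with two tasks and two nonterminal states in which $p(1)=p_1$ and $J_1^*=1$, but Markov OCBC has $J_1(\pi^1_k)\le\delta$ for every $k\ge1$.*

A task can thus receive 99% of the commands and still lose almost all of its return. The construction is in Sec. 5. The second task reaches a key state by another route, and its behavior there overwrites the action that the first task needs.

### 3.2 What does memory guarantee?

For a policy $\mu$ with $J_e(\mu)>0$, let $H_\mu=\mathbb E_\mu[T\,r_e]/J_e(\mu)$ be the mean length of its successful episodes. If episodes never exceed $H$ steps, then $H_\mu\le H$.

**Theorem 3.2.** *In every environment, for every task $e$ with $p(e)>0$, every policy $\mu$ with $J_e(\mu)>0$, and every $K\ge1$, OCBC with memory satisfies*

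$$\Big(\prod_{k=1}^KJ_e(\pi_k^e)\Big)^{1/K}\ \ge\ p(e)\,|\mathcal A|^{-H_\mu/K}\,J_e(\mu).$$

The proof is in Appendix A.2. The factor $p(e)$ does not depend on the horizon, the noise, or the rewards of the other tasks. The theorem does not require the iterates to converge. If their returns do converge, the limit is at least $p(e)J^*_e$.

### 3.3 Why do the errors not accumulate?

Let $u\propto\mu\,r_e$ be the law of the successful episodes of $\mu$. We follow $\mathrm{KL}(u\|\beta_k)$ through one iteration.

- **Relabeling** changes it by exactly $\log J_e(\beta_k)-\mathbb E_u\log r_e$.
- **Cloning** copies the actions in the relabeled data but cannot copy its lucky transitions. This adds at most the *luck of $u$*, the divergence between the transitions of $u$ and the true ones. That luck is at most $\mathbb E_u\log r_e-\log J_e(\mu)$, however lucky the relabeled data was.
- **Averaging** adds at most $\log(1/p(e))$, because $\beta_{k+1}\ge p(e)\pi_{k+1}^e$.

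The total change is at most $\log\frac{J_e(\beta_k)}{p(e)J_e(\mu)}$. A divergence cannot become negative, so $J_e(\beta_k)$ cannot stay far below $p(e)J_e(\mu)$ for long. For a Markov clone the second bound fails, since that clone merges histories produced by different tasks.

### 3.4 Relationship with EM and earlier guarantees

With one start state and deterministic dynamics, cloning is lossless and (1) is an EM iteration. It then has the form of Blahut's rate–distortion algorithm [14] and Cover's portfolio algorithm [15]. Telescoping a divergence is the classical way to analyze such iterations [16, 17], and we borrow it. In one-step problems, Nguyen et al. [18] prove a convergence result for learning from hindsight descriptions, and a factor analogous to $p(e)$ appears in Kingman's model of selection and mutation [19].

With stochastic dynamics, $B_k^e$ is generally not executable, and (1) is no longer this EM iteration. This is the familiar optimism of control as inference [20]. The closest analysis of the iterated algorithm is that of Štrupl et al. [8], who treat Markov policies near deterministic kernels. For a single task, where there is no averaging, Štrupl et al. [9] and Brun and Sun [11] prove convergence, and Russo [10] characterizes one step as a trust-region update. To our knowledge, Theorem 3.2 is the first approximation guarantee for iterated multi-task OCBC in arbitrary environments.

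## 4 Fixing OCBC by Relabeling Groups

Memory alone does not make OCBC optimal, since the bandit counterexamples of [1] still apply. However, the factor $p(e)$ is paid once per label. We now use each label for many episodes.

### 4.1 Grouped OCBC

A *group* $x=(\tau_1,\dots,\tau_m)$ consists of $m$ consecutive episodes under one command. The environment resets between episodes, but the policy's memory does not. Clones and executable laws are defined for groups as they were for episodes. A group receives weight $\ell_e(x)$ as an example of task $e$. We begin with *product labels*,

$$\ell_e(x)=\prod_{i=1}^m r_e(\tau_i).$$

When rewards are label probabilities, this means labeling a group $e$ if all its episodes are labeled $e$, and calling it a failure otherwise.

> **Algorithm 1: Grouped OCBC.** Let $\beta_0$ be the uniform policy on groups. For $k=0,1,\dots$:
>
> 1. **Relabel.** Set $V_k(e)=\mathbb E_{\beta_k}[\ell_e]$ and $B_k^e=\beta_k\ell_e/V_k(e)$. If $V_k(e)=0$, set $B_k^e=\beta_k$.
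> 2. **Clone the groups** to get the *collector* $c_{k+1}^e=\mathsf CB_k^e$.
> 3. **Clone their episodes** to get the *output policy* $\pi_{k+1}^e=\mathsf Cq_k^e$, where $q_k^e$ is the law of a uniformly chosen episode of a group drawn from $B_k^e$.
> 4. **Collect** new groups: $\beta_{k+1}=\mathbb E_{e\sim p}[c_{k+1}^e]$.

Both policies are trained by behavioral cloning on the same data, and training never uses the command that produced a group. The output is an ordinary single-episode policy. For $m=1$ the algorithm is (1).

**Theorem 4.1.** *Use product labels. In every environment, for every task $e$ with $p(e)>0$, every policy $\mu$ with $J_e(\mu)>0$, and all $m,K\ge1$,*

$$\Big(\prod_{k=1}^KJ_e(\pi_k^e)\Big)^{1/K}\ \ge\ p(e)^{1/m}\,|\mathcal A|^{-H_\mu/K}\,J_e(\mu).$$

*More generally, step 4 may return any executable law with $\beta_{k+1}\ge\alpha\,c_{k+1}^e$ for $k<K$, where $\alpha>0$. The bound then holds with $\alpha$ in place of $p(e)$.*

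The proof is in Appendix A.2. By the second statement, the remaining data may come from old policies, from exploration, or from an adversary acting in the same environment. In particular, we may keep a replay buffer, which gives a guarantee for the last iterate.

**Corollary 4.2.** *Suppose all past data is kept, so that $\beta_k=\frac1{k+1}\big(\beta_0+\sum_{j=1}^k\mathbb E_{e\sim p}[c_j^e]\big)$. Then*

$$J_e(\pi_K^e)\ \ge\ \Big(\frac{p(e)}{K(K+1)}\Big)^{1/m}|\mathcal A|^{-H_\mu/K}\,J_e(\mu).$$

For $n$ equally likely tasks and episodes of at most $H$ steps, take

$$K=\lceil 2\varepsilon^{-1}H\log|\mathcal A|\rceil,\qquad m=\lceil 2\varepsilon^{-1}\log(nK(K+1))\rceil.$$

Then $J_e(\pi_K^e)\ge(1-\varepsilon)J_e^*$ for all tasks at once.

In the MDP setting of [1], both results also hold when step 3 uses the Markov clone (Lemma A.3). Memory is then needed only to collect the data.

### 4.2 Can the guarantee be improved?

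The factor in Theorem 4.1 is exact, and it requires memory across episodes. Both statements below are proved in Sec. 5.

**Proposition 4.3.** *Let $p$ have full support on $n\ge2$ tasks, let $m\ge1$, and let $1<\theta\le1/\max_e p(e)$. There is a bandit in which grouped OCBC has $J_e(\pi^e_k)\to(\theta p(e))^{1/m}J_e^*$ for every task.*

**Proposition 4.4.** *Suppose groups are collected by running the output policy $m$ times independently. For $n\ge2$ equally likely tasks, every $m$, and every $y\in(1/n,1)$, there is a bandit in which $J_e(\pi^e_k)\to yJ^*_e$ for every task.*

### 4.3 What objective does grouped OCBC maximize?

Product labels are rarely awarded when $m$ is large, and Theorem 4.1 says nothing when $p(e)=0$. We address both issues with *exponential labels*,

$$\ell_e(x)=\exp\Big(\eta\sum_{i=1}^m r_e(\tau_i)\Big),\qquad \eta>0.$$

Exponential weights are standard in EM policy search and have been used for relabeling [21]. Set $\lambda=1/(\eta m)$.

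An *assignment* is a countable library of policies $(\mu_z)$ together with a joint law of $(e,z)$ in which $e\sim p$. Its *value* is

$$\mathbb E\big[J_e(\mu_z)\big]-\lambda\,I(e;z).\tag{2}$$

Let $G$ be the supremum of (2) over all assignments. This is a rate–distortion objective: it rewards high returns, and it rewards tasks for using the same policies. Distral [22] imposes a related penalty explicitly, whereas here the penalty arises from the averaging step. We write $\langle\cdot\rangle$ for the average over $k\in\{0,\dots,K-1\}$ and $e\sim p$.

**Theorem 4.5.** *Use exponential labels and let $\xi=H\log|\mathcal A|/(\eta K)$. The following hold for every environment and every task distribution.*

*(a) The output policies satisfy $\langle J_e(\pi_{k+1}^e)\rangle\ge G-\eta/8-\xi$.*

*(b) For each $k$ there is an assignment, of value $G_k$, such that*

$$\big|J_e(\pi_{k+1}^e)-\mathbb E[J_e(\mu_z)\mid e]\big|\le\sqrt{2\eta}\quad\text{for every }e,\qquad\text{and}\qquad\langle G_k\rangle\ge G-\sqrt{\eta/2}-\xi.$$

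The proof is in Appendix A.3. Fix $\lambda$ and let $m$ and $K/m$ tend to infinity. Then all the error terms vanish, and at most iterations the returns match those of a nearly optimal assignment, task by task. Eysenbach et al. asked whether OCBC optimizes any control objective. For grouped OCBC the answer is (2), and the optimum reached is global.

### 4.4 How much experience is shared?

Any bias from relabeling can be removed by not relabeling, so a useful repair must also preserve sharing. We measure sharing by the *effective fraction* of groups that task $e$ uses,

$$\rho_k(e)=\frac{(\mathbb E_{\beta_k}\ell_e)^2}{\mathbb E_{\beta_k}\ell_e^2}.$$

Given $M$ independent groups from $\beta_k$, the $\ell_e$-weighted average of a statistic in $[-1,1]$ estimates its mean under $B^e_k$ with mean squared error at most $4/(M\rho_k(e))$ [23, Theorem 2.1]. A task trained only on its own groups has effective fraction at most $p(e)$.

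**Theorem 4.6.** *Let $\varepsilon\in(0,1]$, $N\ge1$ and $b=1+\log N$. Suppose some policies $\mu_1,\dots,\mu_N$ satisfy*

$$\mathbb E_{e\sim p}\big[J^*_e-\max_zJ_e(\mu_z)\big]\le\frac{\varepsilon}{2b}.$$

*Use exponential labels with $\eta=\varepsilon/b^2$, $m=\lceil b^3/\varepsilon^2\rceil$ and $K\ge mH\log|\mathcal A|$. Then*

$$\big\langle J^*_e-J_e(\pi^e_{k+1})\big\rangle\le3\varepsilon\qquad\text{and}\qquad\Big\langle\log\frac1{\rho_k(e)}\Big\rangle\le\log N+5.$$

The proof is in Appendix A.4. The algorithm is not told the $N$ policies or which tasks belong together. The number of tasks does not appear in the bounds. In Sec. 5 we show that no weighting of groups can improve on the order $1/N$ in general.

### 4.5 What if the environment does not reset?

In continuing tasks, one long trajectory can play the role of a group. Consider an MDP with rewards $r_e(s,a)\in[0,1]$. Assume that each stationary policy $\pi$ has a constant average reward $g_e(\pi)$ and a bias function $v$ satisfying

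$$g_e(\pi)+v(s)=\sum_a\pi(a\mid s)\big[r_e(s,a)+(Pv)(s,a)\big],\qquad\max v-\min v\le\Delta.\tag{3}$$

Here $(Pv)(s,a)$ is the mean of $v$ at the next state. If all policies mix uniformly, $\Delta$ can be taken proportional to the mixing time.

**Theorem 4.7.** *Run OCBC with memory on trajectories of $T$ steps, with weights $\ell_e=\exp(\eta\sum_{t<T}r_e(s_t,a_t))$. Let $\pi^e_{k+1}$ be the stationary Markov clone of $B_k^e$. For every task with $p(e)>0$ and every stationary policy $\mu$,*

$$\frac1K\sum_{k=1}^Kg_e(\pi_k^e)\ \ge\ g_e(\mu)-\frac1\eta\Big(\frac{\log(1/p(e))}T+\frac{\log|\mathcal A|}K\Big)-\frac{\eta\Delta^2}8-\frac{2\Delta}T.$$

The proof is in Appendix A.5. For $n\ge2$ equally likely tasks, the best $\eta$ gives a gap of $O\big(\Delta\sqrt{T^{-1}\log n+K^{-1}\log|\mathcal A|}\big)$ on every task.

## 5 Examples

We now prove the lower bounds by analyzing four small problems. Any full-support initial policy with rational probabilities can be made uniform by duplicating actions, which does not change the iteration. We use this freely.

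**Two routes to one state (Proposition 3.1).** Let $p_2=1-p_1$ and fix a rational $0<\kappa\le\delta p_1p_2/18$. Episodes begin at state $s$ and end in outcome 1, outcome 2, or failure. Task $e$ has reward 1 for outcome $e$ and 0 otherwise.

| State | Action | Result | Initial probability |
|---|---|---|---|
| $s$ | safe | outcome 1 with probability $\delta$, else failure | $1/2-\kappa^3$ |
| $s$ | left | state $d$ | $\kappa^3$ |
| $s$ | right | state $d$ with probability $\kappa$, else outcome 2 | $1/2$ |
| $d$ | good | outcome 1 | $\kappa^2$ |
| $d$ | bad | outcomes 1 and 2 with probability $\kappa$ each, else failure | $1-\kappa^2$ |

Playing left and then good gives $J_1^*=1$. Let $F_k(a,e)$ be the probability under $\beta_k$ of playing $a$ and ending in outcome $e$. At each state, $\pi^e_{k+1}(a)$ is proportional to $F_k(a,e)$. In particular, task 2 never plays safe or good once $k\ge1$. We claim that for all $k\ge1$,

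$$\pi^1_k(\text{good})\le\kappa,\qquad\sum_ep_e\pi_k^e(\text{left})\le\kappa^3,\qquad p_1\pi_k^1(\text{right})\le8\kappa^2/\delta.\tag{4}$$

Suppose that $k=0$ or that (4) holds at $k$. In the latter case $\pi_k^1(\text{safe})\ge1/2$ and $\pi_k^2(\text{right})\ge1/2$. In both cases, every policy in use goes from $d$ to outcome 1 with probability at most $2\kappa$, and to outcome 2 with probability at most $\kappa$. Hence

$$F_k(\text{safe},1)\ge p_1\delta/4,\qquad F_k(\text{right},2)\ge p_2/4,$$

$$F_k(\text{left},1)\le2\kappa^4,\qquad F_k(\text{left},2)\le\kappa^4,\qquad F_k(\text{right},1)\le2\kappa^2.$$

At iteration $k+1$, the second quantity in (4) is therefore at most $8\kappa^4/\delta+4\kappa^4\le\kappa^3$, and the third is at most $8\kappa^2/\delta$.

For the first quantity, $\pi_1^1(\text{good})=\kappa/(1+\kappa-\kappa^2)\le\kappa$. For $k\ge1$ we have $F_k(\text{good},1)\le(\kappa^3+8\kappa^3/\delta)\kappa$ and $F_k(\text{bad},1)\ge p_2\kappa^2/2$. This gives $\pi^1_{k+1}(\text{good})\le18\kappa^2/(\delta p_2)\le\kappa$, which proves (4).

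It follows that $J_1(\pi^1_k)\le\max(\delta,2\kappa)=\delta$. ∎

**A compromise action (Proposition 4.3).** Episodes consist of one action from $\{0,1,\dots,n\}$, with fixed observations. Action $e\ge1$ pays 1 to task $e$ and 0 to the others. Action 0 pays $(\theta p(e))^{1/m}\le1$ to each task $e$. (Dividing all rewards by $n$ makes them label probabilities and does not change the iteration.)

There is no environment noise, so $c^e_{k+1}=B_k^e$. Let $w_k$ be the probability under $\beta_k$ of the group that uses only action 0. Every other group has positive weight for at most one task, and that weight is at most 1. Thus $V_k(e)=w_k\theta p(e)+y_e$, where $y_e\ge0$ and $\sum_ey_e\le1-w_k$. By Jensen's inequality,

$$w_{k+1}=\sum_e\frac{p(e)}{1+y_e/(w_k\theta p(e))}\ \ge\ \frac1{1+(1-w_k)/(\theta w_k)}.$$

The odds $(1-w_k)/w_k$ therefore shrink by a factor of at least $\theta$ per iteration. Hence $w_k\to1$, and every output policy converges to action 0. ∎

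**No memory between episodes (Proposition 4.4).** Use the same bandit, but let action 0 pay $y$ to every task. For $k\ge1$, the policy $\pi^e_k$ uses only actions $e$ and 0. By symmetry, their odds $o_k$ do not depend on $e$.

Groups drawn from $\pi^{\otimes m}$ contribute $J_e(\pi)^{m-1}\pi(a)r_e(a)$ to the unnormalized law $q_k^e(a)$. Task $e$ gets return $(y+o_k)/(1+o_k)$ from its own policy and $y/(1+o_k)$ from each of the others. Therefore

$$\frac{o_{k+1}}{o_k}=\frac1{y\big[1+(n-1)\big(y/(y+o_k)\big)^{m-1}\big]}.$$

The right side is nondecreasing in $o_k$ and tends to $1/(ny)<1$ as $o_k\to0$. Duplicating action 0 makes $o_1$ as small as we like, and then $o_k\to0$. ∎

**A limit on sharing.** Take a bandit with $N$ actions and $N$ equally likely tasks, where task $e$ rewards only action $e$. Let $f_e(x)$ be the fraction of episodes in $x$ that use action $e$. Consider any data law $\beta$ and any weights for which the reweighted mean of $f_e$ is at least $1/2$ for every $e$. This is what each output policy needs to earn return $1/2$. By Cauchy–Schwarz and $f_e^2\le f_e$,

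$$\frac14\le\frac{(\mathbb E_\beta[\ell_ef_e])^2}{(\mathbb E_\beta\ell_e)^2}\le\frac{\mathbb E_\beta f_e}{\rho(e)}.$$

Since $\sum_ef_e=1$, the average of $\rho(e)$ over tasks is at most $4/N$.

## 6 Conclusion

Averaging across tasks can destroy a Markov policy, but it costs a policy with memory at most a factor $p(e)$ per label. Labeling groups of episodes makes this cost as small as desired, in any environment. The averaging step then acts as an information penalty, which leads tasks to share behaviors and hence data.

The main limitation is that we assume exact supervised learning, as [1] does. The proofs rely on the collector keeping behaviors of very small probability, which a model trained on finite data may lose. Theorem 4.6 controls the variance of relabeling, but it is not a sample complexity bound for the whole loop. A polynomial bound would need further assumptions, since our setting includes searching for one rewarding sequence among $|\mathcal A|^H$. A second limitation is that, apart from Corollary 4.2, our guarantees are averages over iterations. We do not claim that the iterates converge, and we have not tested the method empirically.

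## Appendix A: Analysis

Multiplying the utilities of independent replicates is a known way to sharpen a posterior over designs or policy parameters [24, 25]. In our setting there are no parameters to select. The learner imitates actions, and those actions may depend on the luck of earlier episodes. The following lemmas control that dependence.

### A.1 Cloning and luck

All laws below are on the countable set of finite groups, and an episode is a group with $m=1$. The chain rule states that

$$\mathrm{KL}(u\|q)=\mathbb E_u\sum_h\mathrm{KL}\big(u(\cdot\mid h)\,\|\,q(\cdot\mid h)\big),$$

where $h$ ranges over the proper prefixes of the sampled sequence. It holds in $[0,\infty]$: apply it to the first $j$ symbols and let $j\to\infty$.

Each prefix awaits either an action or an observation. For a policy $\pi$, define

$$D(u\|\pi)=\mathbb E_u\sum_{h\text{ awaits action}}\mathrm{KL}\big(u(\cdot\mid h)\,\|\,\pi(\cdot\mid h)\big),$$

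$$L(u)=\mathbb E_u\sum_{h\text{ awaits observation}}\mathrm{KL}\big(u(\cdot\mid h)\,\|\,P(\cdot\mid h)\big).$$

We call $L(u)$ the *luck* of $u$. It is zero for executable laws. The chain rule gives

$$\mathrm{KL}(u\|\pi)=D(u\|\pi)+L(u).\tag{5}$$

For the uniform policy, $D(u\|\beta_0)$ is at most $\log|\mathcal A|$ times the expected number of actions under $u$.

**Lemma A.1.**

*(a) $\mathrm{KL}(u\|\mathsf Cq)\le\mathrm{KL}(u\|q)+L(u)$ for all laws $u,q$.*

*(b) $L(u)=\mathrm{KL}(u\|\mathsf Cu)\le\mathrm{KL}(u\|\pi)$ for every executable $\pi$.*

*(c) If $q$ is the law of a uniformly chosen episode of a group drawn from $u$, then $mL(q)\le L(u)$. Equality holds when $u=q^{\otimes m}$.*

*Proof.* (a) We may assume $\mathrm{KL}(u\|q)<\infty$. Then $D(u\|\mathsf Cq)$ consists of the action terms in the chain rule for $\mathrm{KL}(u\|q)$, and the remaining terms are nonnegative. Now apply (5).

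(b) This follows from (5), since $D(u\|\mathsf Cu)=0\le D(u\|\pi)$.

(c) We first show that $L$ is convex. If $u'=\sum_jw_ju_j$ is a countable mixture, then $\sum_jw_j\mathsf Cu_j$ is executable. By (b) and joint convexity of KL,

$$L(u')\le\mathrm{KL}\Big(\sum_jw_ju_j\,\Big\|\,\sum_jw_j\mathsf Cu_j\Big)\le\sum_jw_jL(u_j).$$

Let $u(\cdot\mid\tau_{<i})$ be the law of episode $i$ given the earlier episodes. Because the environment resets,

$$L(u)=\sum_{i=1}^m\mathbb E_u\,L\big(u(\cdot\mid\tau_{<i})\big).$$

The law $q$ is the average of these conditional laws, so convexity gives the inequality. If $u=q^{\otimes m}$, they all equal $q$. ∎

The next lemma is the Gibbs variational principle.

**Lemma A.2.** *Let $\ell\ge0$ be bounded, let $V=\mathbb E_\beta\ell>0$, and let $B=\beta\ell/V$. If $\mathbb E_u\log\ell>-\infty$, then*

$$\mathrm{KL}(u\|B)=\mathrm{KL}(u\|\beta)-\mathbb E_u\log\ell+\log V.$$

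*In particular, $\log V\ge\mathbb E_u\log\ell-\mathrm{KL}(u\|\beta)$. At $u=B$ all terms are finite and equality holds.*

*Proof.* Substitute the definition of $B$. The expectation $\mathbb E_B\log\ell$ is finite because $\ell\log\ell$ is bounded. ∎

We can now pass from groups to single episodes.

**Lemma A.3.** *Let $\beta$ be an executable law on groups. Let $\ell(x)=\prod_if(\tau_i)$ with $f\ge0$ bounded, and suppose $V=\mathbb E_\beta\ell>0$. Let $q$ be the law of a uniformly chosen episode under $B=\beta\ell/V$. Then*

$$\mathbb E_{\mathsf Cq}[f]\ge V^{1/m}.$$

*If the environment is an MDP and $f(\tau)=\prod_t\phi(s_t,a_t,s_{t+1})$ with $\phi\ge0$, the same bound holds for the Markov clone of $q$.*

*Proof.* By Lemma A.1(c), Lemma A.1(b) and Lemma A.2,

$$mL(q)\le L(B)\le\mathrm{KL}(B\|\beta)=m\,\mathbb E_q\log f-\log V.\tag{6}$$

In particular $\mathrm{KL}(q\|\mathsf Cq)=L(q)$ is finite. Since $f>0$ on the support of $q$, this implies $\mathbb E_{\mathsf Cq}f>0$. Lemma A.2 then gives

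$$\log\mathbb E_{\mathsf Cq}[f]\ \ge\ \mathbb E_q\log f-L(q)\ \ge\ \frac{\log V}m.$$

For the second claim, let $\nu(s,a,s')$ be the expected transition counts under $q$, and let $\nu(s)$ be their sum over $(a,s')$. The counts are finite because $B$ is bounded by a multiple of $\beta$. Let $\hat q$ be the Markov chain that has the same initial law as $q$ and moves from $s$ by $(a,s')$ with probability $\nu(s,a,s')/\nu(s)$.

Every state that this finite chain can visit has a path to termination. Its expected counts are therefore the unique solution of its flow equations on those states. The counts $\nu$ solve the same equations, so $\hat q$ and $q$ have the same counts, and $\mathbb E_{\hat q}\log f=\mathbb E_q\log f$.

Pooling the histories that end in the same $(s,a)$ and using convexity of KL gives $L(\hat q)\le L(q)$. The Markov clone of $q$ satisfies $\mathrm{KL}(\hat q\|\pi)=L(\hat q)$ by (5). The last display therefore applies with $\hat q$ in place of $q$ and this clone $\pi$ in place of $\mathsf Cq$. ∎

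The rewards of [1] have the product form in the lemma: $\phi$ is the label probability on terminating transitions and 1 elsewhere.

### A.2 Proof of Theorems 3.2 and 4.1 and Corollary 4.2

Theorem 3.2 is the case $m=1$ of Theorem 4.1. We prove the general statement with $\alpha$, since Algorithm 1 satisfies its hypothesis with $\alpha=p(e)$.

**Step 1: the reference law.** Let $w=\mu\,r_e/J_e(\mu)$ and $u=w^{\otimes m}$. By Lemmas A.1 and A.2,

$$L(u)=mL(w)\le m\,\mathrm{KL}(w\|\mu)=\mathbb E_u\log\ell_e-m\log J_e(\mu)<\infty.\tag{7}$$

Put $\Phi_k=\mathrm{KL}(u\|\beta_k)$. Each $\beta_k$ is executable, and $u$ takes $mH_\mu$ actions on average. Hence (5) gives

$$\Phi_k\ge L(u),\qquad\Phi_0\le L(u)+mH_\mu\log|\mathcal A|.$$

**Step 2: one iteration.** Suppose $\Phi_k<\infty$. Then $V_k(e)>0$, since $\ell_e>0$ on the support of $u$. We use, in order, the bound $\beta_{k+1}\ge\alpha\,\mathsf CB_k^e$, Lemma A.1(a), Lemma A.2 and (7):

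$$\begin{aligned}\Phi_{k+1}&\le\log(1/\alpha)+\mathrm{KL}(u\|\mathsf CB_k^e)\\&\le\log(1/\alpha)+\mathrm{KL}(u\|B_k^e)+L(u)\\&=\log(1/\alpha)+\Phi_k-\mathbb E_u\log\ell_e+\log V_k(e)+L(u)\\&\le\Phi_k+\log\frac{V_k(e)}{\alpha J_e(\mu)^m}.\end{aligned}$$

By induction, $\Phi_0,\dots,\Phi_K$ are finite.

**Step 3: summing.** Add these inequalities for $k<K$ and use $\Phi_0-\Phi_K\le mH_\mu\log|\mathcal A|$ to get

$$\Big(\prod_{k=0}^{K-1}V_k(e)\Big)^{1/K}\ge\alpha\,|\mathcal A|^{-mH_\mu/K}J_e(\mu)^m.\tag{8}$$

Lemma A.3 with $f=r_e$ gives $J_e(\pi^e_{k+1})\ge V_k(e)^{1/m}$. Together with (8), this proves Theorem 4.1.

**Step 4: replay.** With the buffer of Corollary 4.2, inequality (8) holds with $\alpha=p(e)/(K+1)$. Moreover, $\beta_{K-1}\ge\beta_k/K$ for every $k<K$. Thus $V_{K-1}(e)$ is at least $1/K$ times the left side of (8). Applying Lemma A.3 at iteration $K-1$ proves the corollary. ∎

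### A.3 Proof of Theorem 4.5

We use a standard identity. If $e\sim p$, $x\sim u_e$ and $u=\mathbb E_eu_e$, then for every law $\beta$,

$$\mathbb E_e\,\mathrm{KL}(u_e\|\beta)=I(e;x)+\mathrm{KL}(u\|\beta).\tag{9}$$

**Step 1: comparison with an assignment.** Fix an assignment with $I(e;z)<\infty$. Put $u_e=\mathbb E[\mu_z^{\otimes m}\mid e]$ and $u=\mathbb E_eu_e$. These laws are executable, so they have no luck. Also $I(e;x)\le I(e;z)$ by data processing.

Let $\Phi_k=\mathrm{KL}(u\|\beta_k)$, so that $\Phi_0\le mH\log|\mathcal A|$. By joint convexity, Lemma A.1(a), Lemma A.2 and (9),

$$\begin{aligned}\Phi_{k+1}&\le\mathbb E_e\,\mathrm{KL}(u_e\|\mathsf CB_k^e)\le\mathbb E_e\,\mathrm{KL}(u_e\|B_k^e)\\&\le\Phi_k+I(e;z)-\eta m\,\mathbb E[J_e(\mu_z)]+\mathbb E_e\log V_k(e).\end{aligned}$$

Sum over $k<K$, multiply by $\lambda/K$, and take the supremum over assignments. This gives

$$\langle\lambda\log V_k(e)\rangle\ge G-\xi.\tag{10}$$

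**Step 2: part (a).** Hoeffding's lemma states that $\log\mathbb E\exp(tX)\le t\,\mathbb EX+t^2c^2/8$ when $X$ lies in an interval of length $c$. Combining it with Lemma A.3 for $f=\exp(\eta r_e)$ gives

$$J_e(\pi_{k+1}^e)\ge\lambda\log V_k(e)-\eta/8.\tag{11}$$

Part (a) follows from (10) and (11).

**Step 3: part (b).** For each group $x$ in the support of $\beta_k$, define the single-episode policy

$$\mu_x=\frac1m\sum_{i=1}^m\beta_k(\cdot\mid\tau_{<i}).$$

Consider the assignment that draws $z=x$ from $B_k^e$. Write $d_e=\mathrm{KL}(B_k^e\|\beta_k)$ and $\bar r_e=\mathbb E_{q_k^e}[r_e]$. Lemma A.2 and $V_k(e)\ge1$ give

$$\lambda\log V_k(e)=\bar r_e-\lambda d_e,\qquad d_e\le\eta m.$$

By the chain rule over episodes,

$$d_e=\sum_{i=1}^m\mathbb E_{B_k^e}\,\mathrm{KL}\big(B^e_k(\cdot\mid\tau_{<i})\,\|\,\beta_k(\cdot\mid\tau_{<i})\big).$$

Applying Pinsker's inequality to each term, and then Jensen's inequality, gives

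$$\big|\mathbb E[J_e(\mu_z)\mid e]-\bar r_e\big|\le\sqrt{d_e/(2m)}\le\sqrt{\eta/2}.$$

By (6), $\mathrm{KL}(q_k^e\|\pi_{k+1}^e)=L(q_k^e)\le d_e/m$. Pinsker's inequality therefore also gives $|J_e(\pi_{k+1}^e)-\bar r_e|\le\sqrt{\eta/2}$. The first claim of (b) follows by the triangle inequality.

Finally, $I(e;z)\le\mathbb E_ed_e$ by (9), so

$$G_k\ge\mathbb E_e[\bar r_e-\lambda d_e]-\sqrt{\eta/2}=\mathbb E_e[\lambda\log V_k(e)]-\sqrt{\eta/2}.$$

Averaging over $k$ and using (10) proves the second claim. ∎

### A.4 Proof of Theorem 4.6

**Step 1: returns.** Since $b^3/\varepsilon^2\le m\le2b^3/\varepsilon^2$, the parameters satisfy

$$\frac\varepsilon{2b}\le\lambda\le\frac\varepsilon b,\qquad m\eta^2\le\frac2b,\qquad\xi\le\lambda.$$

Assign each task to its best policy among $\mu_1,\dots,\mu_N$. Then $I(e;z)\le\log N$, so

$$G\ge\mathbb E_eJ^*_e-\lambda-\lambda\log N=\mathbb E_eJ^*_e-\lambda b.$$

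By (10),

$$\big\langle J_e^*-\lambda\log V_k(e)\big\rangle\le\lambda(b+1).\tag{12}$$

With (11), the average suboptimality is at most $\lambda(b+1)+\eta/8\le3\varepsilon$.

**Step 2: sharing.** Fix $k$ and $e$, and let

$$\Lambda(t)=\log\mathbb E_{\beta_k}\exp\Big(t\sum_ir_e(\tau_i)\Big).$$

Then $\Lambda(\eta)=\log V_k(e)$ and $\log(1/\rho_k(e))=\Lambda(2\eta)-2\Lambda(\eta)$.

Given the earlier episodes, each episode is generated by some policy, so its conditional mean reward is at most $J^*_e$. Applying Hoeffding's lemma one episode at a time gives $\Lambda(t)\le m(tJ^*_e+t^2/8)$ for $t\ge0$. By convexity,

$$\Lambda(2\eta)\le\Big(1-\frac1b\Big)\Lambda(\eta)+\frac1b\Lambda\big((b+1)\eta\big).$$

Combining these facts,

$$\log\frac1{\rho_k(e)}\le\Big(1+\frac1b\Big)\frac{J^*_e-\lambda\log V_k(e)}\lambda+\frac{(b+1)^2m\eta^2}{8b}.$$

By (12), the first term has average at most $(1+1/b)(b+1)\le b+3$. The second term is at most 1. The total is at most $b+4=\log N+5$. ∎

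### A.5 Proof of Theorem 4.7

Appending a clock to the observations places trajectories of length $T$ in the setting of Sec. 2. The data is $\beta_{k+1}=\mathbb E_{e\sim p}[\mathsf CB_k^e]$.

**Step 1: the data.** Let $u$ be the law of $T$ steps of $\mu$. Then $L(u)=0$ and $\mathrm{KL}(u\|\beta_0)\le T\log|\mathcal A|$. Summing (3) along a trajectory gives $\mathbb E_u\log\ell_e\ge\eta(Tg_e(\mu)-\Delta)$. The first three lines of Step 2 in Appendix A.2 apply with $\alpha=p(e)$. Summing them over $k$ gives

$$\frac1K\sum_{k<K}\log V_k(e)\ge\eta\big(Tg_e(\mu)-\Delta\big)-\log\frac1{p(e)}-\frac{T\log|\mathcal A|}K.\tag{13}$$

**Step 2: the stationary clone.** Write $B=B_k^e$ and $\pi=\pi_{k+1}^e$, and let $v$ be the bias function of $\pi$. Put

$$Z=\sum_{t<T}\big[v(s_{t+1})-(Pv)(s_t,a_t)\big].$$

Under the executable law $\beta_k$, each summand has conditional mean zero and lies in an interval of length $\Delta$. Hoeffding's lemma gives $\log\mathbb E_{\beta_k}\exp(\eta Z)\le\eta^2T\Delta^2/8$. By Lemma A.2,

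$$\eta\,\mathbb E_BZ\le\mathrm{KL}(B\|\beta_k)+\eta^2T\Delta^2/8.$$

The policy $\pi$ is defined by the expected counts under $B$. Summing (3) against those counts therefore gives

$$Tg_e(\pi)=\mathbb E_B\sum_{t<T}r_e(s_t,a_t)-\mathbb E_BZ+\mathbb E_B\big[v(s_T)-v(s_0)\big].$$

Lemma A.2 also gives $\eta\,\mathbb E_B\sum_tr_e(s_t,a_t)=\log V_k(e)+\mathrm{KL}(B\|\beta_k)$. The two divergences cancel, leaving

$$\eta Tg_e(\pi)\ge\log V_k(e)-\eta^2T\Delta^2/8-\eta\Delta.$$

Average over $k$, apply (13), and divide by $\eta T$. ∎
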